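\documentclass[number,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newproof{proof}{Proof}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\journal{}

\begin{document}

\begin{frontmatter}

\title{A short proof of the Gumbel limit for the two-sample test of sparse stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the resampling test of Wu and Hu for comparing two sparse stochastic block models. We give a short, self-contained proof that its null distribution is asymptotically Gumbel. Given the two networks, the resampled sums are independent, so the theorem reduces to one estimate of an empirical moment generating function. The original statement needs two provisos. It places no condition on the estimated labels, which we take to be strongly consistent. It also allows each resample to see too few edges, and then it is false. We add a condition that excludes this, show that its order cannot be lowered, and check that it holds automatically in the sparse regime for which the test was designed. For a bounded number of communities, the same proof covers sparse networks whose labels are estimated from the pooled data, with no consistency requirement.
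\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Relational data in biology, sociology and computer science are usually recorded as networks, and the nodes of such networks often fall into communities. The standard description of this structure is the stochastic block model (SBM) \cite{Holland}, in which edges appear independently with probabilities determined by the communities of their endpoints. Methods for recovering the communities are surveyed in \cite{Abbe}.

Several tests are available for a single network. Bickel and Sarkar \cite{BickelSarkar} and Lei \cite{Lei} used extreme eigenvalues, and Hu et al.\ \cite{HuEtAl} used the maximum entry-wise deviation. For two samples, Tang et al.\ \cite{Tang} compared spectral embeddings, and Ghoshdastidar et al.\ \cite{Ghosh} studied minimax separation rates. Fu et al.\ \cite{Fu} and Wu and Hu \cite{WuHuDense} carried the maximum entry-wise deviation over to two dense SBMs.

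In a sparse network a single deviation involves too few edges to have Gaussian tails. Wu, Lan, Feng and Tsai \cite{WLFT} therefore proposed, for one network, to add up randomly drawn deviations before taking the maximum. Wu and Hu \cite{WuHu} adapted this device to two networks; see also \cite{WuHuJournal}. The main result of \cite{WuHu}, its Theorem 1, is that the resulting statistic has a Gumbel limit under the null hypothesis.

The resampled sums share their data, and \cite{WLFT} identifies their correlation as the obstacle to such a theorem. In this paper we avoid it by conditioning on the networks, as is customary for the bootstrap \cite{Efron}. The distribution function of the maximum then factors exactly, and the moment generating function of each sum is a power of an empirical average. A variance bound controls that average, and a short Fourier argument turns it into a tail probability. No joint tail probabilities appear. We need no Poisson approximation, no multivariate Gaussian approximation and no quoted moderate deviation theorem. The outside tools are Chernoff's bound, Cauchy's integral formula and L\'evy's continuity theorem. The proofs in \cite{WuHu,WLFT} are in supplements that we have not seen, and we have not seen the text of \cite{WuHuJournal}, so we make no line-by-line comparison. Our remarks on the original statement refer to \cite{WuHu}.

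Section \ref{sec2} fixes the model. Section \ref{resample} defines the statistic and states the results. Section \ref{examples} shows that the theorem is false as printed in \cite{WuHu} and that our added condition has the right order. Section \ref{conclusion} concludes, and complete proofs follow it in the supplementary materials.

\section{Two sample test problem}\label{sec2}

Let $g\in\{1,\dots,K\}^n$ be a membership vector, with communities $V_k=g^{-1}(k)$ of sizes $n_k$. We observe two independent symmetric adjacency matrices $A_1,A_2$ with zero diagonals. For $\ell=1,2$, the entries $A_{\ell,ij}$, $i<j$, are independent Bernoulli variables with means $B_{\ell,g_ig_j}$, where $B_\ell$ is a symmetric $K\times K$ matrix. All parameters may depend on $n$. The hypotheses are
\[
H_0:B_1=B_2\quad\text{vs}\quad H_1:B_1\ne B_2 .
\]
We work under $H_0$ throughout and write $B=B_1=B_2$, $q=\max_{k,l}B_{kl}$ and $D=A_1-A_2$.

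Let $\hat g$ be an estimate of $g$, with classes $\hat V_k$. Let $\hat B_{\ell,kl}$ be the proportion of edges of $A_\ell$ among the pairs of distinct nodes with one end in $\hat V_k$ and the other in $\hat V_l$. Put
\[
\hat\sigma_{kl}^2=\hat B_{1,kl}(1-\hat B_{1,kl})+\hat B_{2,kl}(1-\hat B_{2,kl}).
\]
The entry-wise deviations of \cite{WuHuDense,WuHu} are
\begin{equation}\label{rho}
\hat\rho_{ik}=\frac{1}{\hat\sigma_{\hat g_ik}\sqrt{\#(\hat V_k\setminus\{i\})}}\sum_{j\in\hat V_k\setminus\{i\}}D_{ij},
\qquad 1\le i\le n,\quad 1\le k\le K .
\end{equation}
We set $\hat\rho_{ik}=0$ when this expression is undefined.

\section{Resampling method}\label{resample}

For each community $k$ and each $m=1,\dots,M$, draw $S$ of the values $\hat\rho_{1k},\dots,\hat\rho_{nk}$. As in \cite{WLFT}, the draws are made with replacement and separately for each community. That is, the indices $I_{mks}$ are independent, uniform on $\{1,\dots,n\}$, and independent of $(A_1,A_2,\hat g)$. Define
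\[
\hat\gamma_{mk}=\frac1{\sqrt S}\sum_{s=1}^S\hat\rho_{I_{mks},k},\qquad
F_n=\max_{m\le M,\;k\le K}|\hat\gamma_{mk}|,
\]
\[
T=F_n^2-2\log(MK)+\log\log(MK).
\]
(The definition of $T$ in \cite{WuHu} has the unresampled maximum $L_n$ in place of $F_n$, an evident misprint.) We write $P^*$ and $E^*$ for probability and expectation given $(A_1,A_2,\hat g)$. The first three assumptions are those of \cite{WuHu}.

\begin{assumption}\label{as1}
For some constants $c_1,c_2>0$, every community satisfies $c_1n/K\le n_k\le c_2n^2/(K^2\log^2n)$.
\end{assumption}

\begin{assumption}\label{as2}
The entries of $B$ lie in $(0,1)$, its rows are distinct, and $n\min_{k,l}B_{kl}\to\infty$.
\end{assumption}

\begin{assumption}\label{as3}
For some $c_3\in(0,1/2)$, we have $K=o((n/\log n)^{c_3})$ and $S=\max\{O(q^{-1/2}),o((n/\log n)^{c_3})\}$. Moreover $MK=o(n)$ and $M,S\to\infty$.
\end{assumption}

These assumptions say nothing about $\hat g$, whose classes could even be empty. The main limit theorems of \cite{HuEtAl,WLFT} are stated for the true labels. We use the slightly more general convention of \cite{Fu}, and call $\hat g$ \emph{strongly consistent} if, with probability tending to one, it equals $g$ up to a renaming of the communities.

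The assumptions also fail to ensure that a resample sees enough edges. The missing condition is the following.

\begin{assumption}\label{as4}
The quantity $\Delta=(Sn/K)\min_{k,l}B_{kl}(1-B_{kl})$ satisfies $\Delta/\log^2(MK)\to\infty$.
\end{assumption}

Assumption \ref{as4} costs nothing in the intended setting. In Condition (C3) of \cite{WLFT}, which corresponds to Assumption \ref{as3}, the maximum prescribes the size of $S$, so that $S\ge cq^{-1/2}$ for a constant $c>0$. With this reading, Assumptions \ref{as2} and \ref{as3} imply Assumption \ref{as4} in both of the following cases, where $c'>0$ is a constant and $n$ is large.
\begin{itemize}
\item The networks are sparse in the sense of \cite{WuHu}, that is, $q=O(\log n/n)$. Then $\Delta\ge S/K\ge c'(n/\log n)^{1/2-c_3}$.
\item The entries of $B$ have a common order, sparse or dense, and stay away from $1$. Then $\Delta\ge c'nq^{1/2}/K\ge c'n^{1/2-c_3}$.
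\end{itemize}

\begin{theorem}\label{main}
Let $H_0$ and Assumptions \ref{as1}--\ref{as4} hold, and let $\hat g$ be strongly consistent. Then, for every real $y$,
\begin{equation}\label{gumbel}
\lim_{n\to\infty}P(T\le y)=\exp\Big\{-\frac1{\sqrt\pi}e^{-y/2}\Big\}.
\end{equation}
Moreover, $P^*(T\le y)$ converges in probability to the same limit.
\end{theorem}

Of Assumptions \ref{as1}--\ref{as3}, the proof uses only that, for some $\delta>0$ and all large $n$,
\begin{equation}\label{used}
\min_kn_k\ge \frac{c_1n}K,\quad KS\le n^{1-\delta},\quad S,\,MK\to\infty,\quad \log(MK)=O(\log n).
\end{equation}
One may take $\delta=1/2-c_3$, because $nq\to\infty$ gives $S=o(\sqrt n)$. In particular, $M$ may be any fixed power of $n$.

For $K\ge2$, exact recovery of the labels requires degrees of order at least $\log n$ \cite{Abbe}, whereas Assumption \ref{as2} lets the degrees grow arbitrarily slowly. Theorem \ref{main} covers this range when the labels are known. The same argument covers it when they are estimated from the pooled network, however inaccurately.

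\begin{theorem}\label{pooled}
Let $H_0$ and Assumptions \ref{as2} and \ref{as3} hold with $K$ bounded. Suppose that, for a constant $c>0$, we have $\min_{k,l}B_{kl}\ge cq$, $q\le n^{-c}$ and $S\ge cq^{-1/2}$. Let $\hat g$ be any function of $A_1+A_2$ such that $P(\min_k\#\hat V_k\ge cn)\to1$. Then the conclusions of Theorem \ref{main} hold.
\end{theorem}

Both theorems are proved in the supplementary materials below.

\section{Examples}\label{examples}

In both examples $\hat g=g$, and $H_0$ and Assumptions \ref{as1}--\ref{as3} hold with $c_3=2/5$.

\subsection{Type I error without Assumption \ref{as4}}

The first example has $S\ge q^{-1/2}$. It therefore refutes the printed statement whether Assumption \ref{as3} is read as an upper bound on $S$ or as the prescription in \cite{WLFT}.

\begin{proposition}\label{false}
Let $n=K^3$ with $K\to\infty$, and let $n_k=K^2$, $B_{kk}=1/2$, $B_{kl}=(\log n)/n$ for $k\ne l$, and $S=M=\lceil(n/\log n)^{1/12}\rceil$. Then $T\to\infty$ in probability, so the Type I error tends to one.
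\end{proposition}

\subsection{The null distribution at the boundary}

In the second example $\Delta/\log^2(MK)\to4b$, where $b$ is arbitrary. Hence Assumption \ref{as4} cannot be replaced by $\Delta\ge C\log^2(MK)$ for any constant $C$.

\begin{proposition}\label{sharp}
Fix $b>0$. Let $K=1$, $B=(\log n)/n$, $M=\lfloor\sqrt n\rfloor$ and $S=\lceil b\log n\rceil$. Then
\[
\lim_{n\to\infty}P(T\le y)=\exp\Big\{-\frac{e^{1/(48b)}}{\sqrt\pi}e^{-y/2}\Big\}.
\]
\end{proposition}

\section{Conclusion}\label{conclusion}

We have derived the Gumbel limit for the statistic of Wu and Hu from conditional independence and one estimate of an empirical moment generating function. The proof also shows what the tuning parameters must do: each resample should see many more than $\log^2(MK)$ edges, and it is enough that $KS$ stay polynomially below $n$. We have not treated the power of the test, or inconsistent labels that depend on more than $A_1+A_2$.

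\section*{Supplementary materials}

We use Chernoff's bound in the following form. If $X$ is a sum of independent Bernoulli variables and $EX=\mu$, then $P(|X-\mu|\ge\varepsilon\mu)\le2e^{-\varepsilon^2\mu/3}$ for $0<\varepsilon\le1$, and $P(X\ge t)\le2^{-t}$ for $t\ge6\mu$. For a complex random variable, $\Var\xi=E|\xi-E\xi|^2$.

\subsection*{S.1. Two lemmas}

The first lemma is a known type of precise deviation estimate; see \cite{CS} and the theory of mod-Gaussian convergence in \cite{FMN}. We prove it by Cram\'er's exponential tilt, followed by the argument that Breiman \cite[Chapter 10]{Breiman} uses for local limit theorems.

\begin{lemma}\label{tail}
Let $x=x_n\to\infty$, and let each $X_n$ be a bounded real random variable. Suppose that
\[
\psi_n(\zeta):=e^{-x^2\zeta^2/2}\,Ee^{x\zeta X_n}\longrightarrow\psi(\zeta)
\]
locally uniformly on $\mathbb C$, with $\psi(1)>0$. Then $\sqrt{2\pi}\,xe^{x^2/2}P(X_n>x)\to\psi(1)$.
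\end{lemma}

\begin{proof}
Consider the finite measure
\[
\mu_n(du)=\sqrt{2\pi}\,xe^{x^2/2}\,e^{u}\,P\big(x(X_n-x)\in du\big).
\]
We must show that $\int_{(0,\infty)}e^{-u}\mu_n(du)\to\psi(1)$. By the definition of $\psi_n$,
\[
\int e^{\ii tu}\mu_n(du)=\sqrt{2\pi}\,xe^{-x^2t^2/2}\,\psi_n(1+\ii t).
\]
Let $\kappa(t)=(1-|t|)_+^2$ and $h(u)=\int\kappa(t)e^{\ii tu}dt=4(u-\sin u)/u^3$. The function $h$ is continuous and strictly positive, and $h(u)\sim4/u^2$ as $|u|\to\infty$. For real $s$, Fubini's theorem gives
\begin{align*}
\int e^{\ii su}h(u)\,\mu_n(du)
&=\int\kappa(t-s)\,\psi_n(1+\ii t)\,\sqrt{2\pi}\,xe^{-x^2t^2/2}\,dt\\
&\longrightarrow2\pi\kappa(s)\psi(1)=\psi(1)\int e^{\ii su}h(u)\,du ,
\end{align*}
because $\kappa$ has compact support and the Gaussian factor, of total mass $2\pi$, concentrates at $t=0$. By L\'evy's continuity theorem, $h(u)\mu_n(du)$ converges weakly to $\psi(1)h(u)\,du$. It remains to integrate the function $e^{-u}1_{\{u>0\}}/h(u)$, which is bounded and is continuous except at $0$. \qed
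\end{proof}

The second lemma starts from the martingale argument behind the Efron--Stein inequality \cite[Section 3.1]{BLM}. It is uniform in $w$, which will let us substitute estimated variances without further work.

\begin{lemma}\label{conc}
Let $V_1,\dots,V_K$ be a fixed partition of $\{1,\dots,n\}$ with sizes $n_k$, and let the variables $D_{ij}=D_{ji}$, $i<j$, be independent. Let $Y_{ik}$ be a bounded real function of $(D_{ij})_{j\in V_k\setminus\{i\}}$. Suppose that $\Var e^{wY_{ik}}\le v$ for all $i,k$ and all complex $w$ with $|w|=2r$, where $r>0$. Put
\[
Z_{lk}=\sup_{|w|\le r}\Big|\sum_{i\in V_l}\big(e^{wY_{ik}}-Ee^{wY_{ik}}\big)\Big| .
\]
Then $E\max_k\sum_lZ_{lk}\le6\sqrt{nKv}$.
\end{lemma}

\begin{proof}
Let $f(w)$ be the sum in the definition of $Z_{lk}$. Reveal the $D_{ij}$ one at a time, and expand each term of $f(w)$ into orthogonal martingale differences. A pair $\{i,j\}$ affects at most two terms, so for $|w|=2r$,
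\[
E|f(w)|^2\le2\sum_{i\in V_l}\Var e^{wY_{ik}}\le2n_lv .
\]
By Cauchy's formula, $Z_{lk}$ is at most twice the average of $|f|$ over the circle $|w|=2r$. Hence $EZ_{lk}^2\le8n_lv$.

For fixed $k$, the variables $Z_{1k},\dots,Z_{Kk}$ depend on disjoint sets of pairs, so they are independent. Their sum $W_k$ therefore has $EW_k\le\sum_l\sqrt{8n_lv}\le\sqrt{8nKv}$ and $\Var W_k\le8nv$. Thus
\[
E\max_kW_k\le\max_kEW_k+\Big(\sum_k\Var W_k\Big)^{1/2}\le2\sqrt{8nKv},
\]
and $2\sqrt8<6$. \qed
\end{proof}

\subsection*{S.2. Proof of Theorem \ref{main}}

Renaming the communities does not change the conditional law of $T$, so we may assume that $\hat g=g$. Fix $y$ and, for large $n$, define $x>0$ by
\[
x^2=2\log(MK)-\log\log(MK)+y .
\]
Then $\{T\le y\}=\{F_n\le x\}$. By \eqref{used} and Assumption \ref{as4}, we have $x\to\infty$, $x^2=O(\log n)$ and $x^4/\Delta\to0$.

Put $\sigma_{lk}^2=2B_{lk}(1-B_{lk})$, and let $Y_{ik}$ be given by \eqref{rho} with $\sigma$ in place of $\hat\sigma$. Define
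\[
\varphi_{lk}(w)=\frac1{n_l}\sum_{i\in V_l}Ee^{wY_{ik}} .
\]
All estimates below are uniform in $i,k,l$ and in complex $w$ with $|w|\le Cx/\sqrt S$, for any fixed $C$. Since $S\to\infty$, such $w$ satisfy $e^{|w|^2}\le n^{o(1)}$.

\medskip\noindent\emph{Step 1: one deviation.}
Let $i\in V_l$, $\sigma=\sigma_{lk}$ and $\nu=\#(V_k\setminus\{i\})$, so that $S\sigma^2\nu\ge c_1\Delta$ for large $n$. Each $D_{ij}$ in $Y_{ik}$ takes the values $1$ and $-1$ with probability $\sigma^2/2$ each, and is $0$ otherwise. With $u=w/(\sigma\sqrt\nu)$ we have $|u|^2=O(x^2/\Delta)\to0$, and
\begin{equation}\label{exact}
Ee^{wY_{ik}}=\big(1+\sigma^2(\cosh u-1)\big)^{\nu}
=\exp\Big\{\frac{w^2}2\big(1+O(|u|^2)\big)\Big\}.
\end{equation}
Since $|w|^2|u|^2=O(x^4/(S\Delta))=o(1/S)$, it follows that
\begin{equation}\label{mean}
\varphi_{lk}(w)=e^{w^2/2}\big(1+o(1/S)\big).
\end{equation}
Applying \eqref{exact} at $2\operatorname{Re}w$ and at $w$ also gives, for large $n$,
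\begin{equation}\label{var}
\Var e^{wY_{ik}}\le e^{4|w|^2}-e^{-2|w|^2}\le6|w|^2e^{4|w|^2}\le n^{o(1)}/S .
\end{equation}

\medskip\noindent\emph{Step 2: the estimated variances.}
For large $n$, each block contains at least $(c_1n/2K)^2$ pairs. In either network, its expected numbers of edges and of non-edges are therefore both at least $(c_1^2/4)\,\Delta n/(KS)\ge n^{\delta}$. Apply Chernoff's bound with $\varepsilon=n^{-\delta/3}$ to these at most $4K^2$ counts. With probability tending to one, all the ratios $\hat B_{\ell,lk}/B_{lk}$ and $(1-\hat B_{\ell,lk})/(1-B_{lk})$ lie within $n^{-\delta/3}$ of $1$. On this event we put $a_{lk}=\sigma_{lk}/\hat\sigma_{lk}$ and obtain
\begin{equation}\label{plug}
\hat\rho_{ik}=a_{lk}Y_{ik}\quad(i\in V_l),\qquad \max_{l,k}|a_{lk}-1|=o(x^{-2}).
\end{equation}

\medskip\noindent\emph{Step 3: one resample.}
Fix $R>0$. Let $w=x\zeta/\sqrt S$ with $|\zeta|\le R$, and let $r=2Rx/\sqrt S$. The $S$ draws are independent, so
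\[
E^*e^{x\zeta\hat\gamma_{1k}}=\hat\varphi_k(w)^S,\qquad\text{where}\quad
\hat\varphi_k(w)=\frac1n\sum_{i=1}^ne^{w\hat\rho_{ik}} .
\]
On the event \eqref{plug} we have $|a_{lk}w|\le r$. By Lemma \ref{conc}, \eqref{var} and $KS\le n^{1-\delta}$,
\[
\Big|\hat\varphi_k(w)-\sum_l\frac{n_l}n\varphi_{lk}(a_{lk}w)\Big|
\le\frac1n\max_{k'}\sum_lZ_{lk'}
=O_P\Big(\frac{n^{-\delta/2+o(1)}}S\Big).
\]
By \eqref{mean} and \eqref{plug}, $\varphi_{lk}(a_{lk}w)=e^{w^2/2}(1+o(1/S))$. As $|e^{-w^2/2}|\le n^{o(1)}$, we conclude that $e^{-w^2/2}\hat\varphi_k(w)=1+o_P(1/S)$, uniformly in $k$ and $\zeta$. Taking the $S$-th power gives
\begin{equation}\label{key}
\max_k\sup_{|\zeta|\le R}\Big|e^{-x^2\zeta^2/2}\,E^*e^{x\zeta\hat\gamma_{1k}}-1\Big|\longrightarrow0
\quad\text{in probability.}
\end{equation}

\medskip\noindent\emph{Step 4: the maximum.}
Every subsequence has a further subsequence along which \eqref{key} holds almost surely for all integers $R$. Along it, Lemma \ref{tail} with $\psi\equiv1$ applies under $P^*$ to $\hat\gamma_{1k}$ and to $-\hat\gamma_{1k}$, for every choice of $k=k_n$, in particular the worst one. Hence, uniformly in $k$,
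\[
p_k:=P^*(|\hat\gamma_{1k}|>x)=\big(1+o_P(1)\big)\frac{2e^{-x^2/2}}{\sqrt{2\pi}\,x}
=\big(1+o_P(1)\big)\frac{e^{-y/2}}{\sqrt\pi\,MK}.
\]
The $\hat\gamma_{mk}$ are independent under $P^*$, so
\[
P^*(T\le y)=\prod_{k=1}^K(1-p_k)^M\longrightarrow\exp\Big\{-\frac1{\sqrt\pi}e^{-y/2}\Big\}
\quad\text{in probability.}
\]
Taking expectations gives \eqref{gumbel} by bounded convergence. \qed

\subsection*{S.3. Proof of Theorem \ref{pooled}}

We use the classical sign randomization for paired samples; see \cite{Dan} for a recent use with networks. Let $G$ be the graph of pairs with $A_{1,ij}+A_{2,ij}=1$. Given $A_1+A_2$, the partition $\hat g$ is fixed and the $D_{ij}$ are independent: they are fair signs on $G$ and zero elsewhere. Let $s_{lk}^2$ be the edge density of $G$ in the block $(\hat V_l,\hat V_k)$, and let $Y_{ik}$ be given by \eqref{rho} with $s$ in place of $\hat\sigma$. Keep $x$ and the range of $w$ as in S.2. The conditions on $K,S,M$ in \eqref{used} still hold. By Steps 3 and 4, it suffices to verify the conclusions of \eqref{mean}, \eqref{var} and \eqref{plug} for the partition $\hat g$, conditionally on $A_1+A_2$.

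With probability tending to one, all classes have at least $cn$ nodes and the following hold.
\begin{itemize}
\item[(a)] All $s_{lk}^2\ge c'q$, for a constant $c'>0$. Indeed, for two fixed sets of at least $cn$ nodes, equal or disjoint, Chernoff's bound gives failure probability at most $2e^{-c''n^2q}$ with $c''>0$. There are at most $4^n$ choices of the sets, and $nq\to\infty$.
\item[(b)] All degrees of $G$ are at most $nq\log n$, and the two networks together have at most $6n^2q$ edges. Both follow from Chernoff's bound.
\item[(c)] The networks have at most $n^2q^{3/2}$ common edges, by Markov's inequality.
\end{itemize}
These events depend only on $A_1+A_2$, and we condition on a value for which they hold.

If $C_{lk}$ is the density of common edges in a block, then (b) and (c) give
\[
\hat\sigma_{lk}^2-s_{lk}^2=2C_{lk}-\hat B_{1,lk}^2-\hat B_{2,lk}^2=O(q^{3/2}).
\]
By (a), $a_{lk}:=s_{lk}/\hat\sigma_{lk}=1+O(\sqrt q)$, which gives \eqref{plug}.

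For $i\in\hat V_l$, let $\nu=\#(\hat V_k\setminus\{i\})$, let $d_{ik}$ be the number of $G$-neighbours of $i$ in $\hat V_k$, and put $\tau_{ik}=d_{ik}/(\nu s_{lk}^2)$. The average of $\tau_{ik}$ over $i\in\hat V_l$ is exactly $1$. By (a) and (b), $\nu s_{lk}^2\to\infty$ and $\tau_{ik}=O(\log n)$. Since $S\ge cn^{c/2}$,
\[
E\big(e^{wY_{ik}}\mid A_1+A_2\big)=\Big(\cosh\frac{w}{s_{lk}\sqrt\nu}\Big)^{d_{ik}}
=1+\frac{\tau_{ik}w^2}2+O\Big(\frac{\log^4n}{S^2}\Big).
\]
Averaging over $i\in\hat V_l$ gives \eqref{mean}. Applying the expansion at $2\operatorname{Re}w$ and at $w$ shows that the conditional variance of $e^{wY_{ik}}$ is $O(S^{-1}\log^2n)$, which gives the bound $n^{o(1)}/S$ of \eqref{var}. \qed

\subsection*{S.4. Proof of Proposition \ref{false}}

Fix $k$. The sums $\sum_{j\in V_k}D_{ij}$, $i\notin V_k$, are independent integers, each nonzero with probability $(2+o(1))(\log n)/K$. Let $n\pi_k$ be the number of nonzero ones. By Chernoff's bound, with probability tending to one,
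\[
\frac{\log n}K\le\pi_k\le\frac{3\log n}K,\qquad 0<\hat\sigma_{lk}^2\le\frac{3\log n}n
\qquad\text{for all }k\text{ and all }l\ne k .
\]
Condition on such data. For large $n$, a resample for community $k$ consists of one of these nonzero deviations and $S-1$ zeros with probability at least
\[
S\pi_k(1-\pi_k-1/K)^{S-1}\ge1/K .
\]
In that case $\hat\gamma_{mk}^2\ge K/(3S\log n)\ge n^{1/5}$. There are $MK$ independent resamples, so $P^*(F_n^2\ge n^{1/5})\ge1-e^{-M}\to1$. Since $\log(MK)=O(\log n)$, the claim follows. \qed

\subsection*{S.5. Proof of Proposition \ref{sharp}}

Here \eqref{used} holds, $x^2\sim\log n$ and $\Delta\sim b\log^2n$. The proofs of \eqref{exact}, \eqref{var} and \eqref{plug} used Assumption \ref{as4} only through $x^2/\Delta\to0$, so they remain valid. We have $\sigma\to0$ and $\sigma^2\nu\sim2\log n$. One more term of the Taylor expansion in \eqref{exact} gives, for $w=x\zeta/\sqrt S$ with $\zeta$ bounded,
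\[
\varphi_{11}(w)=\exp\Big\{\frac{w^2}2+\big(1+o(1)\big)\frac{w^4}{24\sigma^2\nu}\Big\}
=\exp\Big\{\frac{w^2}2+\frac{\zeta^4}{48bS}+o(1/S)\Big\}.
\]
With this in place of \eqref{mean}, Step 3 gives \eqref{key} with $1$ replaced by $\psi(\zeta)=e^{\zeta^4/(48b)}$. In Step 4, Lemma \ref{tail} then multiplies $p_1$ by $\psi(1)=\psi(-1)=e^{1/(48b)}$. \qed

\begin{thebibliography}{99}

\bibitem{Abbe} Abbe, E., 2018. Community detection and stochastic block models: recent developments. Journal of Machine Learning Research 18, 1--86.

\bibitem{BickelSarkar} Bickel, P.J., Sarkar, P., 2016. Hypothesis testing for automated community detection in networks. Journal of the Royal Statistical Society, Series B 78, 253--273.

\bibitem{BLM} Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.

\bibitem{Breiman} Breiman, L., 1968. Probability. Addison-Wesley.

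\bibitem{CS} Chaganty, N.R., Sethuraman, J., 1993. Strong large deviation and local limit theorems. Annals of Probability 21, 1671--1690.

\bibitem{Dan} Dan, S., 2026. Two-sample testing for inhomogeneous random graphs in non-integral $L_r$ norms. arXiv:2609.33968.

\bibitem{Efron} Efron, B., 1979. Bootstrap methods: another look at the jackknife. Annals of Statistics 7, 1--26.

\bibitem{FMN} F\'eray, V., M\'eliot, P.-L., Nikeghbali, A., 2016. Mod-$\phi$ Convergence: Normality Zones and Precise Deviations. Springer. See also arXiv:1304.2934.

\bibitem{Fu} Fu, K., Keita, S., Hu, J., 2022. Two-sample test for stochastic block models via maximum entry-wise deviation. arXiv:2211.08668.

\bibitem{Ghosh} Ghoshdastidar, D., Gutzeit, M., Carpentier, A., von Luxburg, U., 2020. Two-sample hypothesis testing for inhomogeneous random graphs. Annals of Statistics 48, 2208--2229.

\bibitem{Holland} Holland, P.W., Laskey, K.B., Leinhardt, S., 1983. Stochastic blockmodels: first steps. Social Networks 5, 109--137.

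\bibitem{HuEtAl} Hu, J., Zhang, J., Qin, H., Yan, T., Zhu, J., 2021. Using maximum entry-wise deviation to test the goodness of fit for stochastic block models. Journal of the American Statistical Association 116, 1373--1382.

\bibitem{Lei} Lei, J., 2016. A goodness-of-fit test for stochastic block models. Annals of Statistics 44, 401--424.

\bibitem{Tang} Tang, M., Athreya, A., Sussman, D.L., Lyzinski, V., Park, Y., Priebe, C.E., 2017. A semiparametric two-sample hypothesis testing problem for random graphs. Journal of Computational and Graphical Statistics 26, 344--354.

\bibitem{WuHu} Wu, Q., Hu, J., 2023. Two-sample test of sparse stochastic block models. arXiv:2304.00739.

\bibitem{WuHuDense} Wu, Q., Hu, J., 2024. Two-sample test of stochastic block models. Computational Statistics \& Data Analysis 192, 107903.

\bibitem{WuHuJournal} Wu, Q., Hu, J., 2024. Two-sample test of stochastic block models via the maximum sampling entry-wise deviation. Journal of the Korean Statistical Society 53, 617--636.

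\bibitem{WLFT} Wu, Y., Lan, W., Feng, L., Tsai, C.-L., 2025. A goodness-of-fit test for sparse networks (also titled Testing stochastic block models based on maximum sampling entry-wise deviations). arXiv:2503.11990. Cited in \cite{WuHu} as a 2022 manuscript.

\end{thebibliography}

\end{document}
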